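# The Price of Convexity in Uniform Variable Selection, with an Application to Right-Censored Survival Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex surrogates for $L_0$ penalization, such as the broken adaptive ridge (BAR), are usually justified by comparison with the Lasso. We compare them with all convex penalties for least squares that depend on the design but not on the response. For every $k$-sparse coefficient vector we ask that, with probability $3/4$, no null variable be selected and the prediction error be at most $r$ noise standard deviations. For Gaussian errors and any design in which every $2k$ columns are independent, the least attainable $r$ lies between $\frac23\Lambda_k-1$ and $8\{k\log(ep/k)\}^{1/2}\Lambda_k$. Here $\Lambda_k$ is the maximal length of a path of successive projections of a unit vector onto submodels. For i.i.d. Gaussian designs with $p=n^{\omega}$, $k=n^{\kappa}$ and $0<\kappa<\min(1,\omega)$, we prove that
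$$\log r=n^{\max(0,\ \kappa-1/2,\ 3\kappa-2)+o(1)},$$
whereas a nonconvex estimator attains a polynomial $r$. We also treat the accelerated failure time model with bounded responses, independent censoring, sufficient follow-up, at most $\log^2n$ well-conditioned covariates, and signals of size at least $n^{-a}$, $0<a<1/2$. There the best worst-case rate of a uniformly selection consistent convex penalty on synthetic data is $n^{a-1/2+o(1)}$, while censored BAR attains $n^{-1/2+o(1)}$.

## 1 Introduction

Penalizing the number of nonzero coefficients gives models that are both sparse and accurate (Foster and George, 1994; Shen et al., 2012), but it requires a combinatorial search. Its substitutes are either convex, like the Lasso (Tibshirani, 1996), or nonconvex, like SCAD (Fan and Li, 2001) and the broken adaptive ridge (BAR) of Dai et al. (2018).

Sun, Liu, Chen and Li (2020) carried BAR over to the accelerated failure time (AFT) model by applying it to the synthetic responses of Leurgans (1987). They established an oracle property for this censored BAR (CBAR) estimator, and their simulations found it sparser and more accurate than the Lasso. BAR continues to be extended (Seon et al., 2026; Cubadda et al., 2026). Comparisons with the Lasso, however, leave a basic question open. Is nonconvexity needed, or would a better convex penalty, tailored to the design, do as well?

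In this paper we answer the question for least squares with a penalty that does not depend on the response, and for guarantees that are uniform over the coefficient vector.

1. For Gaussian errors and any design in which every $2k$ columns are independent, one geometric quantity determines the smallest error of a convex method that avoids false selections, up to a factor of order $(k\log p)^{1/2}$.
2. We evaluate this quantity for i.i.d. Gaussian designs. When $p$ is polynomial in $n$ and the sparsity $k$ is polynomially smaller than both, there are two phase transitions, at $k\approx n^{1/2}$ and $k\approx n^{3/4}$. Beyond the first, the worst-case error of every such method is exponential in a power of $n$.
3. In a censored model with bounded responses and at most $\log^2n$ nearly orthogonal covariates, we find the exact worst-case rate exponent of selection consistent convex methods. CBAR improves on it by a power of $n$.

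Earlier work on this question is of two kinds. The first concerns a given penalty. The Lasso needs an irrepresentable condition (Zhao and Yu, 2006; Zou, 2006), and each of a broad class of gauges has its own version (Vaiter et al., 2015). Nonconvex penalties can dispense with it (Loh and Wainwright, 2017). On Gaussian designs the Lasso recovers a fixed strong signal from order $k\log p$ observations (Wainwright, 2009), and coherence conditions give uniform recovery from order $k^2\log p$ (Tropp, 2006). These results do not exclude a better convex penalty.

The second kind concerns classes of penalties. Zhang et al. (2017) prove slow prediction rates for coordinate-separable penalties on specially constructed designs. Celentano and Montanari (2022) find a gap in estimation error for permutation-invariant convex penalties when $n$ is proportional to $p$. Bellec (2018) bounds the risk of a seminorm penalty from below by its bias at large signals, an idea that we also use. To our knowledge, neither a superpolynomial lower bound for all convex penalties nor a matching upper bound was previously available.

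Section 2 states the results, and Section 3 discusses their scope. Proofs are in the appendix.

## 2 Variable selection with convex penalties

### 2.1 Notation and preliminaries

#### 2.1.1 Model and estimators

Consider the linear model $y=X\beta+\varepsilon$, where $X$ is $n\times p$ with columns $X_j$. For $S\subset\{1,\dots,p\}$, let $V_S$ be the span of $\{X_j:j\in S\}$ and let $P_S$ be the orthogonal projection onto it. We write $\|\cdot\|$ for the Euclidean and spectral norms. Probabilities concerning an estimator are conditional on $X$.

A *convex estimator* is a measurable choice of
$$\hat\beta(y)\in\arg\min_b\ \tfrac12\|y-Xb\|^2+J(b),\tag{1}$$
where $J:\mathbb R^p\to(-\infty,\infty]$ is proper and convex, and the minimum is attained for every $y$. The penalty may depend on $X$, on the noise law and on the sparsity level, but not on $y$. It need not be separable, symmetric, homogeneous or efficiently computable.

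Let $\varepsilon\sim N(0,\sigma^2I)$. An estimator *selects with radius $r$* on a class $\mathcal B$ if
$$\Pr\{\operatorname{supp}\hat\beta\subset\operatorname{supp}\beta,\ \ \|X(\hat\beta-\beta)\|\le\sigma r\}\ge 3/4\quad\text{for all }\beta\in\mathcal B.\tag{2}$$
This is weaker than exact support recovery with the same error bound. Let $\mathcal B_k$ be the class of vectors with at most $k$ nonzero entries. Define $r_k(X)$ as the infimum of the radii attained on $\mathcal B_k$ by convex estimators.

#### 2.1.2 Projection paths

A *$k$-path* is a sequence $x_0\in V_{S_0}$, $x_t=P_{S_t}x_{t-1}$ for $1\le t\le N$, with all $|S_t|\le k$. Each step refits the current fitted values on another submodel. The *length* of the path is $\sum_t\|x_{t-1}-x_t\|$. Put
$$\Lambda_k(X)=\sup\{\text{length of a $k$-path with }\|x_0\|=1\}.$$
This number is finite (Güntürk and Thao, 2019). It is at least $\sqrt k$ whenever $X$ has $k$ independent columns: start from the sum of their Gram–Schmidt vectors and delete the columns in reverse order.

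### 2.2 Arbitrary designs

**Theorem 1 (Price of convexity).** *Let $\varepsilon\sim N(0,\sigma^2I)$ and $2k\le p$, and suppose that every $2k$ columns of $X$ are linearly independent. Then*
$$\tfrac23\Lambda_k(X)-1\ \le\ r_k(X)\ \le\ 8\sqrt{k\log(ep/k)}\,\Lambda_k(X).$$
*The upper bound is attained by a norm penalty. The lower bound persists if (2) is required only for those $\beta\in\mathcal B_k$ whose nonzero entries exceed a prescribed level in absolute value, however large.*

Thus $\Lambda_k$ does for the whole class of convex penalties what the irrepresentable condition does for the Lasso.

### 2.3 Gaussian designs

Write $\mu=\sqrt{(\log p)/n}$. We use the following conditions.

- **(C1)** The entries of $X$ are i.i.d. $N(0,1)$, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$.
- **(C2)** $k\to\infty$, and $k\le p^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$.

**Theorem 2 (Two phase transitions).** *Assume (C1) and (C2). There are constants $c,C>0$, depending only on $\epsilon$, such that if $n\ge Ck\log p$, then with probability tending to 1 the design has the following properties.*

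*(i) $\log r_k(X)\ge c(\log k+k\mu+k^3\mu^4)$.*

*(ii) If $n\ge Ck\log p\,\log^4k$, then $\log r_k(X)\le C\{\log(k\log p)+k\mu+k^3\mu^4\log^2k\}$.*

*(iii) Let $J=\lambda f$, where the seminorm $f$ does not depend on $y$, but $\lambda\ge0$ may depend on $y$ and on the true $\beta$. If (1) selects with radius $r$ on $\mathcal B_k$, then $\log(r+4\sqrt k)$ obeys the lower bound in (i).*

*(iv) Fix $K,D>0$, and let $n\le Kk\log p$ and $0<R\le k^D$. A convex estimator that selects with radius $r$ on $\{\beta\in\mathcal B_k:\|X\beta\|\le\sigma R\}$ has $r+1\ge c'R$, where $c'>0$ depends only on $\epsilon,K,D$.*

In particular, let $k=n^{\kappa+o(1)}$ and $p=n^{\omega+o(1)}$ with $0<\kappa<\min(1,\omega)$. Parts (i) and (ii) give, in probability,
$$\frac{\log\log r_k(X)}{\log n}\ \longrightarrow\ \begin{cases}0,&\kappa\le1/2,\\ \kappa-1/2,&1/2\le\kappa\le3/4,\\ 3\kappa-2,&3/4\le\kappa<1.\end{cases}$$

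A nonconvex estimator has radius $O(k\sqrt{\log p})$ throughout this range. Indeed, with probability at least $3/4$, the best subset estimator of size $k$ lies within $\zeta=O(\sigma\sqrt k\mu)$ of $\beta$. Deleting its entries of size at most $\zeta$ then removes all false selections and moves it by at most $\sqrt k\zeta$.

Part (iii) shows that cross-validation, or even oracle tuning, does not rescue a norm penalty. Part (iv) concerns signals of polynomial size. At the usual sample size $n\asymp k\log p$, it says that a convex method that always guards against false selections is, up to constants, no better in the worst case than the zero estimator.

### 2.4 Right-censored data

Now let $Y=X\beta+\varepsilon$ be the vector of log survival times. We observe $T_i=\min(Y_i,C_i)$ and $I(Y_i\le C_i)$. The laws and constants in the following conditions do not depend on $n$.

- **(D1)** The $\varepsilon_i$ are i.i.d. with mean zero and positive variance, and $|\varepsilon_i|\le\varsigma-1$.
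- **(D2)** The $C_i$ are i.i.d. and independent of $Y$. Their distribution function $H$ is continuous, with $H(-\varsigma)=0$ and $H(\varsigma)<1$.
- **(D3)** $X$ is nonrandom with centered columns, $p\le\log^2n$, and the eigenvalues of $X^\top X/n$ lie in $(1/\tilde C,\tilde C)$ for a given $\tilde C>1$.

For $0<a<1/2$ consider the class
$$\mathcal A_n=\{\beta:\ \|X\beta\|_\infty\le1,\ \ |\beta_j|\ge n^{-a}\text{ whenever }\beta_j\ne0\}.$$
With $\hat H$ the Kaplan–Meier estimator of $H$, the synthetic responses are
$$Y_i^*=-\varsigma+\int_{-\varsigma}^{\varsigma}\frac{I(T_i>s)}{1-\hat H(s)}\,ds,\qquad 0/0=0.$$
They agree with those of Sun et al. (2020) up to a shift common to all subjects, which has no effect for centered columns. Convex estimators are now computed from (1) with $y=Y^*$.

CBAR starts from $(X^\top X+\xi_nI)^{-1}X^\top Y^*$ and repeatedly replaces $b$ by
$$b^+=\arg\min_{v}\ \|Y^*-Xv\|^2+\lambda_n\sum_jv_j^2/b_j^2,$$
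with zero entries kept at zero. An estimator is *uniformly selection consistent* if $\inf_{\beta\in\mathcal A_n}\Pr(\operatorname{supp}\hat\beta=\operatorname{supp}\beta)\to1$.

**Theorem 3 (Exact rate under censoring).** *Assume (D1) and (D2), and fix $a\in(0,1/2)$ and $\tilde C>1$.*

*(i) There are designs satisfying (D3) and vectors $\beta\in\mathcal A_n$ at which every uniformly selection consistent convex estimator has $\|\hat\beta-\beta\|\ge n^{a-1/2-o(1)}$ with probability tending to 1.*

*(ii) For every design satisfying (D3), some convex estimator has the true support and $\|\hat\beta-\beta\|=O(n^{a-1/2}\log^4n)$, with probability tending to 1 uniformly on $\mathcal A_n$.*

*(iii) Let $0<\xi_n\le1$ and $\lambda_n=\log^5n$. For every design satisfying (D3), all limit points of the CBAR iterates have the true support and error $O(n^{-1/2}\log^2n)$, with probability tending to 1 uniformly on $\mathcal A_n$.*

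For convex methods, the worst-case product of the estimation error and the smallest detectable signal is therefore $n^{-1/2+o(1)}$. For example, detecting all effects of size $n^{-1/4}$ limits the rate to $n^{-1/4+o(1)}$. CBAR faces no such trade-off.

## 3 Discussion

The advantage of nonconvex selection does not come from a poor choice of convex competitor. Every projection path forces a convex selector to accumulate bias in proportion to its length, and long paths exist even in nearly orthogonal designs.

The results have several limits. Uniformity matters in Theorem 2, since the Lasso succeeds for a strong signal fixed independently of the design. Two-stage methods such as the adaptive Lasso use penalties that depend on $y$, and so fall outside (1). The designs in Theorem 3(i) are constructed, and that theorem needs bounded errors. We make no computational claim for the penalties that attain the upper bounds. Finally, the bounds on $\log r_k$ differ by a factor $\log^2k$ in the last phase, and the upper bound does not cover $n<Ck\log p\,\log^4k$.

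## Appendix: Proofs of the theorems

Write $F(y)=X\hat\beta(y)$. Optimality in (1) is equivalent to
$$J(b)\ge J(\hat\beta(y))+\langle y-F(y),Xb-F(y)\rangle\quad\text{for all }b.\tag{3}$$
Adding two such inequalities shows that $F$ is 1-Lipschitz. The minimum value $M(y)$ in (1) is convex in $y$. At $y$ it is touched from above by $\frac12\|\cdot-F(y)\|^2+J(\hat\beta(y))$, so $\nabla M(y)=y-F(y)$.

Below, $g\sim N(0,I_n)$, and $Z\sim N(0,1)$ has distribution function $\Phi$. Auxiliary notation is local to each subsection, and constants $c,C$ may change between lines.

### A.1 Arbitrary designs

**Lemma 1.** *Let $x_t=X\beta_t$, $0\le t\le N$, be a $k$-path of length $\mathcal L$, with $\operatorname{supp}\beta_t\subset S_t$ and $x_N=0$. If a convex estimator selects with radius $r$ on $\{\beta_0,\dots,\beta_N\}$, then*
$$(r+1)\|x_0\|\ge\tfrac23\mathcal L-\sigma N.$$

*Proof.* Gaussian isoperimetry (Borell, 1975) states that the $t$-neighborhood of a set of measure at least $\Phi(z)$ has measure at least $\Phi(z+t)$. Hence, for 1-Lipschitz $\varphi$,
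$$\Pr\{\varphi(g)\le0\}\ge\Phi(z)\quad\Longrightarrow\quad E\varphi(g)\le E(Z-z)_+.\tag{4}$$
Put $z=2/3$, so that $\Phi(z)<3/4$. The function $\bar M(x)=EM(x+\sigma g)$ is convex, with gradient $x-EF(x+\sigma g)$.

Consider a nonzero step $x_{t-1}-x_t=sw$, where $s>0$, $\|w\|=1$ and $w\perp V_{S_t}$. By (2), $\langle F(x_t+\sigma g),w\rangle=0$ with probability at least $\Phi(z)$. By the Neyman–Pearson lemma, for $v\ge0$ we have $\langle F(x_t+\sigma vw+\sigma g),w\rangle=0$ with probability at least $\Phi(z-v)$. So (4) gives
$$\langle\nabla\bar M(x_t+\sigma vw),w\rangle\ge\sigma\{v-E(Z-z+v)_+\}=\sigma\{z-E(z-Z-v)_+\}.$$
Since $\int_0^\infty E(z-Z-v)_+\,dv\le(1+z^2)/2<1$, integration along the step yields
$$\bar M(x_{t-1})-\bar M(x_t)\ge\sigma zs-\sigma^2.$$
Summing over $t$ and using convexity,
$$\sigma z\mathcal L-\sigma^2N\le\bar M(x_0)-\bar M(0)\le\|\nabla\bar M(x_0)\|\,\|x_0\|.$$
Finally, $\|\nabla\bar M(x_0)\|\le E\|F(x_0+\sigma g)-x_0\|\le\sigma(r+1)$ by (2) and (4). ∎

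**Proof of Theorem 1.** Take any $k$-path, append the projection onto $V_\emptyset=\{0\}$, and multiply the path by a factor tending to infinity. Its nonzero coefficients eventually exceed any prescribed level. Lemma 1 then gives the lower bound, including the last assertion.

For the upper bound define, for $x\in\mathbb R^n$,
$$h(x)=\sup\sum_{t=1}^N\|(I-P_{S_t})P_{S_{t-1}}\cdots P_{S_1}x\|,$$
where the supremum is over all $N$ and all sets of size at most $k$. This is a norm. For $|S|\le k$ it satisfies
$$h(x)\ge\|x-P_Sx\|+h(P_Sx),\qquad h(x)\le\Lambda_k\|x\|\ \text{ if }x\in V_S.\tag{5}$$
With $\lambda=4\sigma\sqrt{k\log(ep/k)}$, use the norm
$$J(b)=\lambda\min\Big\{\sum_{|T|=k}h(Xb^T):\ \sum_Tb^T=b,\ \operatorname{supp}b^T\subset T\Big\}.$$

Let $S=\operatorname{supp}\beta$. The bound $\Pr(\|P_{S\cup T}g\|\ge\sqrt{2k}+t)\le e^{-t^2/2}$ and a union bound show that $\max_T\|P_{S\cup T}\varepsilon\|<\lambda$ with probability at least $3/4$. We work on this event.

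Given $b$ and an optimal decomposition, put $d_T=(I-P_S)Xb^T\in V_{S\cup T}$. Let $b'$ be supported in $S$ with $Xb'=P_SXb$. By (5), $J(b)-J(b')\ge\lambda\sum_T\|d_T\|$. Also
$$\tfrac12\|y-Xb\|^2-\tfrac12\|y-Xb'\|^2\ge-\sum_T\langle\varepsilon,d_T\rangle\ge-\sum_T\|P_{S\cup T}\varepsilon\|\,\|d_T\|.$$
At a minimizer every $d_T$ must therefore vanish. Independence of the columns then gives $\operatorname{supp}\hat\beta\subset S$.

Put $d=X(\hat\beta-\beta)\in V_S$. By (3) and (5),
$$\|d\|^2\le\langle\varepsilon,d\rangle+J(\beta-\hat\beta)\le\lambda(1+\Lambda_k)\|d\|.$$
Hence $\|d\|\le2\lambda\Lambda_k$. ∎

### A.2 An upper bound on path length

In this subsection the columns have unit norm and $|\langle X_i,X_j\rangle|\le\nu$ for $i\ne j$. The Gram matrix of any $2k$ columns has eigenvalues in $[1-\delta,1+\delta]$. We put $\ell=\lceil\log_2(4k)\rceil$ and assume $\delta\le1/(8\ell^2)$.

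Schur complements inherit the eigenvalue bounds. Consequently, if $|B\cup B'|\le2k$ and $A=B\cap B'$, then
$$\|(P_B-P_A)(P_{B'}-P_A)\|\le\delta/(1-\delta)\le2\delta.\tag{6}$$

Call $S_0,\dots,S_N$ *elementary* if all the sets have size at most $2k$ and each step inserts or deletes one index. Any step of a $k$-path can be replaced by single insertions up to $S_{t-1}\cup S_t$, followed by single deletions down to $S_t$. This preserves its endpoint and does not reduce its length. It therefore suffices to treat elementary sequences.

The next lemma gives a contraction that does not deteriorate with the number of steps. Its proof combines an induction with the classical dyadic bound for triangular truncation (Kwapień and Pełczyński, 1970). Oswald (1994) used triangular truncation to study cyclic relaxation.

**Lemma 2.** *For every elementary sequence, with $A=\bigcap_tS_t$,*
$$\|P_{S_N}\cdots P_{S_0}-P_A\|\le\gamma:=4\delta\ell.$$

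*Proof.* We use induction on $N$, the case $N=0$ being trivial. Write $\Pi=P_{S_N}\cdots P_{S_0}$ and
$$A_t=\bigcap_{s\le t}S_s,\quad B_t=\bigcap_{s\ge t}S_s,\quad D_t=P_{A_{t-1}}-P_{A_t},\quad E_t=P_{B_t}-P_{B_{t-1}}.$$
The $D_t$ are mutually orthogonal projections with sum $P_{S_0}-P_A$. The $E_t$ are mutually orthogonal projections with sum $P_{S_N}-P_A$. Therefore
$$\Pi-P_A=\sum_{s,t}E_t\Pi D_s.$$
At most $4k$ times have $D_t\ne0$ or $E_t\ne0$. No time has both, because the first requires a deletion and the second an insertion. So the terms with $s=t$ vanish.

Bisect this ordered set of times repeatedly, using at most $\ell$ levels. Each pair of distinct times is separated by exactly one bisection. Consider a bisection into $I$ and $I'$, with $m=\max I<\min I'$. Then $1\le m<N$. Writing $D_I=\sum_{t\in I}D_t$ and similarly for $E$, its contribution is
$$E_{I'}\Pi D_I+E_I\Pi D_{I'}.$$
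Factor $\Pi=\Pi''\Pi'$, where $\Pi'=P_{S_m}\cdots P_{S_0}$ and $\Pi''=P_{S_N}\cdots P_{S_m}$.

Since $P_{A_m}D_I=0$ and $E_{I'}P_{B_m}=0$, the induction hypothesis bounds the first term by $\gamma^2$. In the second term, $\Pi'D_{I'}=D_{I'}$ and $E_I\Pi''=E_I$, because these projections have ranges in $V_{A_m}\ominus V_A$ and $V_{B_m}\ominus V_A$. As $A_m\cup B_m\subset S_m$ and $A_m\cap B_m=A$, (6) bounds that term by $2\delta$.

Contributions at the same level act on mutually orthogonal subspaces and have mutually orthogonal ranges. Hence $\|\Pi-P_A\|\le\ell(\gamma^2+2\delta)\le\gamma$, where we used $\gamma^2\le2\delta$. ∎

**Lemma 3.** *If $b$ is a positive integer with $4b\nu+24\sqrt b\,\delta^2\ell\le1/4$, then $\Lambda_k\le3\sqrt b\,4^{\lceil2k/b\rceil}$.*

*Proof.* Fix a bound on the number of steps; the estimates will not depend on it. Consider elementary sequences with $|\bigcap_tS_t|\ge a$. Let $U_a$ be the supremum of the length over unit starting points in $V_{S_0}$. Let $W_a$ be the supremum over starting points $X_j$, $j\in S_0$. Set $U_a=0$ for $a\ge2k$. For a fixed sequence, the length is a seminorm of the starting point that vanishes on $V_A$, where $A=\bigcap_tS_t$.

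Fix such a sequence with $S_0\neq A$, since otherwise the length is zero. The sets $A_t=\bigcap_{s\le t}S_s$ decrease from $S_0$ to $A$, at most one index at a time. Choose among them
$$A=A^0\subsetneq A^1\subsetneq\dots\subsetneq A^L=S_0,$$
where each increment has size $b$, except that the last may be smaller. Let $t_l$ be the first time with $A_t=A^l$. By Lemma 2,
$$\|x_{t_l}-P_{A^l}x_0\|\le\gamma\|x_0\|.\tag{7}$$
Split time into $[t_{l+1},t_l]$ for $1\le l<L$, and $[t_1,N]$ for $l=0$. All sets in the $l$th period contain $A^l$. By (7), the length is at most
$$\sum_{l<L}U_{a+lb}\big\{\|(P_{A^{l+1}}-P_{A^l})x_0\|+\gamma\|x_0\|\big\}.\tag{8}$$

We first bound $W_a$. A starting point $X_j$ does not move until $j$ is deleted. That step has length at most 1 and produces $v=P_SX_j$ with $j\notin S$, so $\|v\|\le2\delta$. For disjoint $A',B\subset S$ with $|B|\le b$,
$$\|(P_{A'\cup B}-P_{A'})v\|\le2\|X_B^\top X_j-X_B^\top P_{A'}X_j\|\le2\sqrt b\,\nu+4\delta^2.$$
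Applying (8) to the rest of the sequence, started at $v$, gives
$$W_a\le1+\eta\sum_{l\ge0}U_{a+lb},\qquad\eta=2\sqrt b\,\nu+12\delta^2\ell.$$

Next let $\|x_0\|=1$. The length up to time $t_1$ is at most $U_{a+b}$. By (7), $x_{t_1}$ is within $\gamma$ of $P_{A^1}x_0$. Modulo $V_A$, the latter is a combination of at most $b$ columns indexed in $S_{t_1}$, whose coefficients have $\ell_1$ norm at most $2\sqrt b$. Therefore
$$U_a\le U_{a+b}+\gamma U_a+2\sqrt b\,W_a.$$
Since $\gamma\le1/4$ and $2\sqrt b\,\eta\le1/4$, the two inequalities give
$$U_a\le4\sqrt b+2U_{a+b}+\tfrac12\sum_{l\ge1}U_{a+lb}.$$
Induction on $i=\lceil(2k-a)/b\rceil\ge1$ now gives $U_a\le3\sqrt b\,4^i$, because $4+2\cdot4^i\le3\cdot4^i$. Finally, $\Lambda_k\le U_0$. ∎

### A.3 Gaussian designs

The singular values of an $n\times s$ standard Gaussian matrix, $s\le n$, lie within $\sqrt s+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). By a union bound, with probability tending to 1,
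$$\|X_S^\top X_S/n-I\|\le C\sqrt{|S|}\,\mu\le1/2\quad\text{for all }|S|\le2k.\tag{9}$$
The second inequality uses the assumed lower bound on $n$. We work on this event.

For $j\notin A$, let $w$ be the unit vector along $(I-P_A)X_j$. An *$(A,j)$-descent* is a finite sequence of sets of size at most $k$ that all contain $A$ and end with $A$. Its *gain* is the length traveled by $w$ under the corresponding projections. The same projections carry any $x\in V_{A\cup\{j\}}$ to $P_Ax$, along a path whose length is the gain times $\|x-P_Ax\|$.

For $a\le k$, let $G_a$ be the minimum, over $|A|\le a$ and $j\notin A$, of the supremum of the gains. Then $G_a\ge1$, $G_a$ is nonincreasing in $a$, and $\Lambda_k\ge G_1$.

**Lemma 4.** *Put $\tau=\epsilon k\mu^2/10$. With probability tending to 1, the following hold.*

*(a) $G_a\ge\exp(\sqrt{\epsilon/2}\,\mu)\,G_{a+1}$ for all $a<k$.*

*(b) Let $a+b\le k/2$. Suppose that every pair $(A,j)$ with $|A|\le a+b$ has a descent with gain at least $G$ and at most $N$ steps. Then every pair with $|A|\le a$ has one with gain at least $\tau\sqrt b\,G$ and at most $2+bN$ steps.*

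*Proof.* Put $t=\sqrt{\epsilon\log p}$. Let $u,u'$ be orthonormal vectors determined by at most $k+1$ specified columns. Call any other column *good* if $\langle X_i,u\rangle\ge t$ and $|\langle X_i,u'\rangle|\le1$.

Given the specified columns, the others are good independently, each with probability at least $p^{-2\epsilon/3}$ for large $p$. By Chernoff's inequality, fewer than $k$ are good with probability at most $\exp(-p^{1-2\epsilon/3}/16)$. The constructions below use at most $p^{k+3}$ such specifications, and $k\log p=o(p^{1-2\epsilon/3})$. So we may assume that all of them have at least $k$ good columns.

(a) We may suppose $G_a<\infty$. Take $(A,j)$ attaining $G_a$, and a good column $i$ for $u=w$; here $u'$ plays no role. By (9),
$$\rho:=\|P_{A\cup\{i\}}w\|\in[t/\sqrt{2n},\,1).$$
Apply to $w$ an $(A\cup\{i\},j)$-descent and then an $(A,i)$-descent. Together they form an $(A,j)$-descent, so
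$$G_a\ge\sqrt{1-\rho^2}\,G_{a+1}+\rho G_a.$$
Thus $G_a/G_{a+1}\ge\{(1+\rho)/(1-\rho)\}^{1/2}\ge e^\rho$.

(b) Take $B=\{i_1,\dots,i_b\}$ outside $A\cup\{j\}$. Let $q_1,\dots,q_b$ be the Gram–Schmidt vectors of these columns after $V_A$ is projected out. Put $q=\pm b^{-1/2}\sum_lq_l$, with the sign chosen so that $\langle w,q\rangle\ge0$. By (9), $w\ne q$. Let $u,u'$ be the unit vectors along $w+q$ and $w-q$.

Let $T$ consist of $\lfloor k/2\rfloor$ good columns, and put $\Pi=P_{A\cup T}-P_A$. The Gram matrix of $(I-P_A)X_T$ has eigenvalues in $[n/2,2n]$. Since $u,u'\perp V_A$, it follows that $\|\Pi u\|^2\ge|T|t^2/(2n)$ and $\|\Pi u'\|^2\le2|T|/n$. As $\|w+q\|^2\ge2\ge\|w-q\|^2$, for large $k$ we get
$$\langle\Pi w,q\rangle=\tfrac14\{\|\Pi(w+q)\|^2-\|\Pi(w-q)\|^2\}\ge\frac{|T|(t^2-4)}{4n}\ge\tau.$$

Project $w$ onto $V_{A\cup T}$ and then onto $V_{A\cup B}$. The result is $\sum_lc_lq_l$, where $c_l=\langle\Pi w,q_l\rangle$ and $\sum_l|c_l|\ge\tau\sqrt b$. For $l=b,\dots,1$, apply an $(A\cup\{i_1,\dots,i_{l-1}\},i_l)$-descent. It removes $c_lq_l$ and travels at least $G|c_l|$. This proves (b). ∎

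**Proof of Theorem 2.** (i) Lemma 4(a) gives $\log G_1\ge(k-1)\sqrt{\epsilon/2}\,\mu$. Lemma 4(b), with $b=\lceil e^2/\tau^2\rceil$, gives
$$\log G_1\ge\lfloor(k/2-1)/b\rfloor\ge ck^3\mu^4-1.$$
Since $\Lambda_k\ge\max(G_1,\sqrt k)$, the claim follows from Theorem 1.

(ii) Normalizing the columns does not change $\Lambda_k$. By (9), Section A.2 then applies with $\nu=C\mu$ and $\delta=C\sqrt k\,\mu$, and the assumption on $n$ ensures $\delta\le1/(8\ell^2)$. In Lemma 3 take $b$ of order $\min\{k,\nu^{-1},\delta^{-4}\ell^{-2}\}$. This gives
$$\log\Lambda_k\le C(\log k+k\mu+k^3\mu^4\log^2k),$$
and Theorem 1 completes the proof.

(iii) On the column space define the seminorm $\bar f(x)=\inf\{f(b):Xb=x\}$, and put $r'=r+4\sqrt k$. Take a nonzero $x\in V_S$ with $|S|\le k$, and a nonzero $d\perp V_S$ in the column space. Let the mean of $y$ be $sx$, with $s$ large.

Since $\Pr(Z\ge1/4)>1/4+1/16$, there is a realization whose fit $F$ and error $\varepsilon$ satisfy
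$$F\in V_S,\quad\|F-sx\|\le\sigma r,\quad\langle\varepsilon,d\rangle\ge\sigma\|d\|/4,\quad\|P_S\varepsilon\|\le4\sigma\sqrt k.$$
For its value of $\lambda$, (3) gives
$$\lambda\bar f(F+sd)\ge\lambda\bar f(F)+s\sigma\|d\|/4,\qquad\lambda\bar f(F)\le\langle y-F,F\rangle\le\sigma r'\|F\|.$$
In particular, $\lambda>0$ and $\bar f\not\equiv0$. Eliminate $\lambda$, divide by $s$, and let $s\to\infty$. Since $F/s\to x$,
$$\bar f(x+d)\ge\bar f(x)\Big(1+\frac{\|d\|}{4r'\|x\|}\Big).\tag{10}$$

Let $v=X_i/\|X_i\|$ maximize $\bar f$ among the normalized columns. For some $j\ne i$, let $v'=\pm X_j/\|X_j\|$ with $\langle v,v'\rangle\ge0$. Apply an $(\{i\},j)$-descent to $x_0=v+v'$. Then $1\le\|x_t\|\le2$, $\bar f(x_0)\le2\bar f(v)$ and $\bar f(x_N)\ge\bar f(v)>0$.

By (10), $\bar f(x_t)\ge\bar f(v)$ throughout, and summing (10) bounds the length by $8r'$. By (9), $\|x_0-P_{\{i\}}x_0\|\ge1/2$, so $G_1\le16r'$. The bounds on $G_1$ in (i), together with $r'\ge\sqrt k$, prove the claim.

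(iv) Here $\tau\ge\epsilon/(10K)$, and we may assume $\tau\le1$. Put $L=\lceil4D\rceil$, and let $b$ be the largest nonnegative integer with $b^{L/2}\le(\tau/3)^LR/3$. If $b=0$, then $R$ is bounded and the claim is trivial.

Otherwise $b\le\sqrt k$, so $Lb\le k/2$ for large $k$. Start from one-step descents and apply Lemma 4(b) $L$ times. This gives an $(\emptyset,1)$-descent with gain at least $(\tau\sqrt b)^L$ and at most $(3b)^L$ steps. Run it from $\sigma RX_1/\|X_1\|$. Projections do not increase norms, so the path stays in the class. Lemma 1 gives
$$r+1\ge\tfrac23(\tau\sqrt b)^L-(3b)^L/R\ge\tfrac13(\tau\sqrt b)^L\ge c'R.\qquad∎$$

### A.4 Right-censored data

Like Zhou (1992), we use the martingale structure of the censoring process.

**Lemma 5.** *Assume (D1), (D2) and $\|X\beta\|_\infty\le1$, and put $e=Y^*-X\beta$. There are $c,C>0$, depending only on the laws in (D1) and (D2) and on $\varsigma$, such that for every unit vector $w$:*

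*(a) $E\langle e,w\rangle^2\le C$;*

*(b) $\Pr(\langle e,w\rangle\ge c)\ge c$ if $\|w\|_\infty\le c$.*

*Proof.* Define $Y^\circ$ like $Y^*$, with $H$ in place of $\hat H$. Its entries are independent and bounded, and $E(Y^\circ\mid Y)=Y$. With $\Psi=(1-H)/(1-\hat H)$,
$$Y_i^*-Y_i^\circ=\int_{-\varsigma}^\varsigma\frac{I(T_i>s)}{1-H(s)}\{\Psi(s)-1\}\,ds.$$

Condition on $Y$ and fix $s$. Let $\mathcal I=\{j:Y_j>s\}$ have $m\ge1$ elements. Fix $i\in\mathcal I$ and condition also on $C_i>s$. For $u\le s$, let $R(u)$ count the other subjects at risk, and let $Q(u)=|\{j\in\mathcal I:C_j>u\}|$. Then $1\le Q\le R+1$.

Use the time scale $-\log(1-H)$, whose range here is bounded. Censorings occur at rate $R$, and each multiplies $\Psi$ by $1+1/R$. Between censorings, $\Psi'=-\Psi$. The drifts are as follows.

- The drift of $\Psi$ is $-\Psi I(R=0)$.
- The drift of $(\Psi-1)^2$ is $\Psi^2/R\le2\Psi^2/Q$ if $R\ge1$, and at most $1/2$ if $R=0$.
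- The drift of $\Psi^2/Q$ is at most $\{(R+1)^3/R^2-R-2\}\Psi^2/Q\le5\Psi^2/Q$ if $R\ge1$, and is negative if $R=0$.

Initially $\Psi^2/Q=1/m$, so Gronwall's inequality gives $E(\Psi^2/Q)\le C/m$. Also $\Pr(R=0)\le H(\varsigma)^{m-1}\le C/m$, and $\Psi I(R=0)\le\Psi^2/Q+I(R=0)$. Integrating the first two drifts yields
$$|E\Psi(s)-1|\le C/m,\qquad E\{\Psi(s)-1\}^2\le C/m.$$
Sum over $i\in\mathcal I$ and integrate over $s$. We obtain
$$\|E(Y^*\mid Y)-Y\|_1\le C,\qquad E\|Y^*-Y^\circ\|^2\le C.$$

The second bound proves (a). By the first bound and Jensen's inequality,
$$E\langle e,w\rangle_+\ge E\langle\varepsilon,w\rangle_+-C\|w\|_\infty.$$
The variable $\langle\varepsilon,w\rangle$ is centered, with fixed positive variance and bounded fourth moment. By Hölder's inequality, the mean of its positive part is bounded below. The Paley–Zygmund inequality and (a) now give (b). ∎

**Lemma 6.** *Let $x_0,\dots,x_N=0$ be a projection path with steps $d_t=x_{t-1}-x_t$. Let $y_t=x_t+e_t$ and $u_t=y_t-F(y_t)$. If $F(y_t)\in V_{S_t}$ for $1\le t\le N$, then*
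$$\langle u_0,x_0\rangle\ge\sum_{t=1}^N\langle e_t,d_t\rangle-\tfrac12\sum_{t=0}^N\|e_t\|^2.$$

*Proof.* Read indices modulo $N+1$. Summing (3) around the cycle gives $\sum_t\langle u_t,F(y_{t-1})-F(y_t)\rangle\le0$. Substituting $F(y_t)=x_t+e_t-u_t$, we find
$$\sum_t\langle u_t,x_{t-1}-x_t\rangle\le-\sum_t\big\{\langle u_{t+1}-u_t,e_t\rangle+\tfrac12\|u_{t+1}-u_t\|^2\big\}\le\tfrac12\sum_t\|e_t\|^2.$$
The term $t=0$ on the left is $-\langle u_0,x_0\rangle$. For $t\ge1$ we have $u_t-e_t\in V_{S_t}$ and $d_t\perp V_{S_t}$, so the term is $\langle e_t,d_t\rangle$. ∎

**Proof of Theorem 3.** Let $P$ be the projection onto the column space. All the estimators depend on $Y^*$ only through $PY^*$, and $E\|Pe\|^2\le Cp$ by Lemma 5(a).

(i) *The design.* Fix an integer $m\ge2$ with $(1\pm1/m)^{-2}\in(1/\tilde C,\tilde C)$. Let $b$ be the largest power of 4 not exceeding $\log n$. Let $O$ be a $b\times b$ orthogonal matrix with entries $\pm b^{-1/2}$, that is, a normalized Hadamard matrix. Put $D=(m^2+1)\sqrt b$ and $s_1=1/(2\log n)$. Let $L$ be the largest integer with $s_1D^{-L}\ge n^{-a}$, and set $p=Lb\le\log^2n$.

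Write $\theta\in\mathbb R^p$ in blocks $\theta_1,\dots,\theta_L\in\mathbb R^b$, and define
$$(\Gamma\theta)_l=\theta_l+m^{-1}O\theta_{l+1},\qquad\theta_{L+1}=0.$$
Let $\Omega_{ij}=\sqrt{2/n}\cos\{\pi j(i-\frac12)/n\}$ for $i\le n$ and $j\le p$. The columns of $\Omega$ are orthonormal and centered. Since $\|\Gamma-I\|\le1/m$, the design $X=\sqrt n\,\Omega\Gamma^{-1}$ satisfies (D3).

If $\beta=\Gamma\theta$, then $X\beta=\sqrt n\,\Omega\theta$. So $P_S$ acts on $\theta$ as the Euclidean projection onto $\{\theta:(\Gamma\theta)_j=0\text{ for }j\notin S\}$.

*The path.* Suppose that $\theta$ vanishes beyond block $l$. To *clear block $l$*, treat each of its nonzero entries $\theta_{l,j}=s$ once, as follows. Project onto $\{(\Gamma\theta)_{l,j}=0\}$.

- If $l=L$, this sets the entry to zero.
- If $l<L$, it changes the entry to $s/(m^2+1)$ and fills block $l+1$ with entries $\pm sm/D$. Clear block $l+1$ before treating the next entry.

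When all entries have been treated, project onto $\{(\Gamma\theta)_{l'}=0\text{ for all }l'\ge l\}$. Because $\Gamma$ is block triangular, this sets block $l$ to zero and changes nothing else.

Start with $\theta_{1,1}=s_1$ and all other entries zero, and clear block 1. Discard steps of length zero. With $s_l=s_1(m/D)^{l-1}$, the path contains $b^{L-1}$ steps of size $s_L$. Its length divided by its initial norm is therefore at least
$$(bm/D)^{L-1}=n^{a-o(1)}.$$
Here we used $bm/D=D^{1-o(1)}$ and $D^{L-1}=n^{a-o(1)}$.

Entries in block $l$ are always $0$, $\pm s_l$, or, if $l<L$, $\pm s_l/(m^2+1)$. All of these are integer multiples of $m^{l-1}\sqrt b\,s_1D^{-L}$. Hence both $\theta$ and $\Gamma\theta$ stay in the lattice $s_1D^{-L}\mathbb Z^p$. Also $\|X\Gamma\theta\|_\infty\le\sqrt{2p}\,s_1\le1$. So every coefficient vector on the path lies in $\mathcal A_n$, and every step in $\mathbb R^n$ has $\|d_t\|\ge n^{1/2-a}$.

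*The lower bound.* Unit vectors in the column space have sup norm at most $\sqrt{2p/n}\to0$. Combine Lemma 5(b), Markov's inequality and uniform selection consistency. For large $n$ and every $t\ge1$, they give a realization $y_t=x_t+e_t$ of $PY^*$, under the parameter with mean $x_t$, such that
$$F(y_t)\in V_{S_t},\qquad\langle e_t,d_t\rangle\ge c\|d_t\|,\qquad\|e_t\|^2\le Cp.$$

Let $\beta$ be the coefficient vector of $x_0$. Under this parameter, $e_0=Pe$ satisfies $\|e_0\|^2\le p\log n$ with probability tending to 1. For every such $e_0$, the quadratic terms in Lemma 6 are negligible, since $\|d_t\|\ge n^{1/2-a}$. Thus
$$\|u_0\|\ge\frac c2\,\frac{\sum_t\|d_t\|}{\|x_0\|}\ge n^{a-o(1)}.$$
As $X(\hat\beta-\beta)=e_0-u_0$, part (i) follows from (D3).

For the other two parts put $\rho=\log^2n$ and $S_0=\operatorname{supp}\beta$. We work on the event $\|Pe\|\le\rho$, whose probability tends to 1 uniformly. Note that $\|\beta\|\le\tilde C^{1/2}$ on $\mathcal A_n$.

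(ii) We use the convex envelope of a quadratic plus an $L_0$ penalty, a device studied by Carlsson (2019). Put $\alpha=n^{a-1/2}\log^4n$, which is below 1 for large $n$. For $u$ in the column space define
$$\varphi(u)=\frac{1-\alpha}{2\alpha}\max_S\{\|P_Su\|^2-\rho^2|S|\},\qquad J(b)=\sup_u\{\langle u,Xb\rangle-\varphi(u)\}.$$
Let $z=(1-\alpha)P_{S_0}Y^*$ and $u=PY^*-z$. Then $\|u-\alpha X\beta\|\le\rho$.

The maximizers in $\varphi(u)$ are the minimizers of $\|u-P_Su\|^2+\rho^2|S|$. This quantity is at most $\rho^2(|S_0|+1)$ at $S_0$, and at least that much at any strict superset. If $S\not\supset S_0$, then for large $n$,
$$\|u-P_Su\|\ge\tilde C^{-1/2}\log^4n-\rho>\rho\sqrt{p+1}.$$
So $S_0$ is a maximizer, and $z=(1-\alpha)P_{S_0}u/\alpha$ is a subgradient of $\varphi$ at $u$. By conjugacy, (3) holds with fit $z$.

Hence $\hat\beta$ is $1-\alpha$ times the least squares estimator on $S_0$. The latter has error $O(\rho/\sqrt n)=o(n^{-a})$, which proves (ii).

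(iii) We adapt the invariant-ball argument of Sun et al. (2020). The ridge start lies in the ball $\|b-\beta\|\le2\tilde C^{3/2}\rho/\sqrt n$. Take $b$ in this ball and put $\Delta=b^+-\beta$. For large $n$ we have $|b_j|\ge|\beta_j|/2$ on $S_0$, and the normal equations give
$$\|X\Delta\|^2+\lambda_n\sum_{b_j\ne0}\frac{\Delta_j^2}{b_j^2}=\langle X\Delta,e\rangle-\lambda_n\sum_{j\in S_0}\frac{\Delta_j\beta_j}{b_j^2}\le2\rho\sqrt{\tilde Cn}\,\|\Delta\|.$$
The last step uses $4\lambda_n\sqrt p\,n^a=o(\sqrt n)$.

The first term on the left shows that $b^+$ lies in the same ball. The second then gives, for $j\notin S_0$,
$$|b_j^+|\le2\tilde C\rho\lambda_n^{-1/2}|b_j|\le|b_j|/2.$$
So the null entries tend to zero, while the others stay within $O(\rho/\sqrt n)=o(n^{-a})$ of their true values. ∎
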